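# The Prior Is Enough to Cheat: Probabilistic Machine Teaching with Factual Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic teaching model of Ferri, Hernández-Orallo and Telle, a learner maximises a posterior obtained by Witness Sampling Composition (WSC), and teaching counts as fair when the underlying distribution is factual. Existing constructions obtain small witnesses by designing the likelihoods. We ask what can be achieved when the world fixes the likelihoods and only the prior may be chosen. We take a single distribution on the ground elements, conditioned on the concept. For almost every such distribution and every concept class, we show that under sampling without replacement some prior brings the teaching dimension within one example of unrestricted collusion. The extra example can be necessary. Such a prior can be computed in polynomial time, and it also arises without any agreement if the learner counts its own failures. Under sampling with replacement, in contrast, no prior improves on collusion-free preference-based teaching more than quadratically, and our bound is tight. Requiring a fixed margin in the posterior odds likewise limits the improvement to a polynomial one.

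## 1. Introduction

How much can a teacher and a learner gain by choosing their prior, if everything else they believe is true? In machine teaching, a teacher maps each concept $c$ of a class $C$ to a consistent witness $T(c)$, from which the learner must recover $c$. If the two may agree on any codebook, they only need $T$ to be injective. The smallest possible size of the largest witness is then the lower bound $LBTD^+(C)$ of Ferri, Hernández-Orallo and Telle [5]. Collusion-free models, such as preference-based teaching [6] and non-clashing teaching [8], can need much larger witnesses.

Ferri et al. propose a different standard of fairness. Teacher and learner share a joint distribution $q(c,x)$ on concepts and ground elements and extend it to witnesses by sampling. They are not cheating as long as $q$ reflects their beliefs about the factual world. However, the two factors of $q(c,x)=q(c)\,q(x|c)$ are not equally easy to audit. The likelihood $q(x|c)$ describes how examples occur, whereas almost any prior $q(c)$ can be defended as an opinion.

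We therefore let the world fix one distribution $\mu$ on the ground elements, and take $q(\cdot|c)$ to be $\mu$ conditioned on $c$. One might expect the prior to act only as a preference order. But consider the ground set $\{1,\dots,n\}$, with $\mu(x)$ proportional to $x$, and the $n$ concepts that each omit one number. Every collusion-free teacher needs at least $(n-1)/2$ positive examples. Yet under sampling without replacement there is a prior for which two suffice. On seeing $\{1,7\}$, the learner applies Bayes' rule correctly and answers "everything except 8".

We show that this happens for every class and almost every $\mu$. Write $PTD^+$ and $PTD^{++}$ for the teaching dimension under the best prior, with sets and multisets as witnesses respectively. Our contributions are as follows.

- For almost every $\mu$ and every class, $PTD^+\le LBTD^++1$. In particular, $PTD^+$ exceeds the VC dimension by at most one. Neither additive term can be removed (Section 5).
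- For every $\mu$, if $PTD^{++}=k$ then the preference-based teaching dimension $PBTD^+$ is at most $k(k+3)/2$. This is tight for every $k$ (Section 6).
- For every $\mu$, if the target must win by a factor $e^\varepsilon$, the resulting dimension $PTD^+_\varepsilon$ is polynomially related to $PBTD^+$ for each fixed $\varepsilon$ (Section 6).
- A prior achieving the first bound can be computed in polynomial time. An optimal prior is also reached by a learner that counts failures (Section 7).

$$\boxed{\begin{array}{ll}\text{almost every }\mu: & LBTD^+\le PTD^+\le LBTD^++1\le VCD+1\\ \text{every }\mu: & PTD^{++}\le PBTD^+\le \tfrac12 PTD^{++}(PTD^{++}+3)\\ \text{every }\mu: & PTD^+_\varepsilon\le PBTD^+\le \mathrm{poly}(PTD^+_\varepsilon,1/\varepsilon)\end{array}}$$

Figure 1: The relations proved in this paper.

## 2. Cheating and Priors in Machine Teaching

Throughout, $X$ is finite and $C$ is a class of at least two distinct non-empty subsets of $X$. A witness is consistent with $c$ if all its elements lie in $c$. The empty witness is allowed.

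The number $LBTD^+(C)$ is the least $k$ for which there is an injective map $T$ with $T(c)\subseteq c$ and $|T(c)|\le k$ for all $c$. The number $PBTD^+(C)$ is the least $k$ for which, in addition, some linear order makes each $c$ the most preferred concept containing $T(c)$ [6]. Preference-based teaching is collusion-free in the sense of Goldman and Mathias [7]. The best dimension of any such collusion-free model is $NCTD^+(C)$, where one only forbids distinct $c,c'$ with both $T(c)\subseteq c'$ and $T(c')\subseteq c$ [8].

Ferri et al. [5] observe that extreme priors simulate preferences. They also show that WSC reaches $NCTD^+$ with sets and $LBTD^+$ with multisets. Both constructions use the uniform prior, and concentrate each concept's likelihood on its intended witness.

The closest later work is by Simon and Telle [12]. For labelled examples, they show that optimising priors and likelihoods together gives exactly the matching lower bound, and that a uniform prior costs at most one more example. They also bound these dimensions in terms of the VC dimension and compute them in polynomial time. They remark that naturally parameterised learners will generally need more examples. Our main theorem comes within one example of the matching bound with no control over the likelihoods.

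Our likelihoods are a weighted form of the *strong sampling* assumption of Tenenbaum and Griffiths [13]. We obtain priors as prices in an assignment problem, a classical idea [10, 11]. A related connection between cooperative communication and optimal transport appears in [14]. Prices identify concepts uniquely only when the optimal assignment has no ties, and excluding ties is the main difficulty. All likelihoods depend on the same $|X|$ parameters, so they cannot be perturbed independently. Indeed, Section 6 shows that under sampling with replacement the ties cannot in general be removed.

## 3. The Prior Teaching Dimension

Let $\mu$ assign a positive weight to each element of $X$, and write $\mu(S)=\sum_{x\in S}\mu(x)$. Only ratios of weights matter, so we need not normalise. For a positive prior $\pi$, the ground joint distribution is $q(c,x)=\pi(c)\mu(x)/\mu(c)$ for $x\in c$, and $0$ otherwise.

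WSC gives $p(c,w)=r(|w|)\,\pi(c)\,\ell(w|c)$. Here $r$ is a positive regularisation term that does not affect the learner, and $\ell(w|c)$ is the probability that $|w|$ draws from $c$ produce $w$. This probability is $0$ for inconsistent witnesses. For a set $w\subseteq c$ of size $j$, sampling without replacement gives

$$\ell(w|c)=\sum_{(y_1,\dots,y_j)}\ \prod_{i=1}^{j}\frac{\mu(y_i)}{\mu(c)-\mu(y_1)-\dots-\mu(y_{i-1})},\tag{1}$$

where the sum is over the orderings of $w$. Note that $\ell(\emptyset|c)=\ell(c|c)=1$. For a consistent multiset $w$, sampling with replacement gives

$$\ell(w|c)=M(w)\,\mu(c)^{-|w|},\tag{2}$$

where $M(w)>0$ does not depend on $c$.

**Definition 1.** *A witness $w$ teaches $c$ under $\pi$ if $\pi(c)\ell(w|c)>\pi(c')\ell(w|c')$ for all $c'\ne c$. It does so with margin $\varepsilon>0$ if, moreover, the left side is always at least $e^\varepsilon$ times the right side.*

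*The Prior Teaching Dimension $PTD^+(C,\mu)$ is the least $k$ such that, under some prior, every concept is taught by a set of size at most $k$, using (1). We define $PTD^+_\varepsilon(C,\mu)$ likewise with margin $\varepsilon$, and $PTD^{++}(C,\mu)$ with multisets, using (2).*

All three numbers are at most $PBTD^+(C)$, since the prior can decrease arbitrarily fast along a preference order. Also $PTD^+\ge LBTD^+$, since a witness teaches at most one concept.

We first verify the example from the introduction. For $n\ge3$, let $K_n$ consist of the concepts $c_i=\{1,\dots,n\}\setminus\{i\}$. The least preferred concept must rule out all others, so $PBTD^+(K_n)=n-1$. A non-clashing teacher needs $i\in T(c_j)$ or $j\in T(c_i)$ for each pair, so $NCTD^+(K_n)\ge(n-1)/2$.

**Proposition 1.** *For $\mu(x)=x$ and $\varepsilon=1/(4n^4)$, we have $PTD^+_\varepsilon(K_n,\mu)\le2$.*

*Proof.* Let $w_1=\emptyset$, $w_2=\{1\}$, and $w_j=\{1,j-1\}$ for $3\le j\le n$, so that $w_j\subseteq c_j$. Write $e^{-g_j(m)}$ for the likelihood of $w_j$ under a consistent concept of weight $m$. Put $m_i=\mu(c_i)$, so that $m_i-m_{i+1}=1$. On the interval $[m_n,m_1]\subseteq(n-1,n^2]$, equation (1) gives

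$$g_1'=0,\qquad g_2'=\frac1m,\qquad g_j'=\frac1m+\frac{\alpha^2+\beta_j^2}{\alpha+\beta_j}\quad(j\ge3),$$

where $\alpha=1/(m-1)$ and $\beta_j=1/(m-j+1)$. For $\beta\ge\alpha$, the function $(\alpha^2+\beta^2)/(\alpha+\beta)$ is at least $\alpha$ and has derivative at least $1/2$ in $\beta$. Since $\beta_{j+1}-\beta_j\ge1/m^2$, we obtain $g_{j+1}'-g_j'\ge2\varepsilon$ for all $j<n$.

Let $\Delta_{ij}=g_j(m_i)-g_j(m_{i+1})$, so that $\Delta_{i,j+1}-\Delta_{ij}\ge2\varepsilon$. Choose the prior with

$$\ln\pi(c_i)-\ln\pi(c_{i+1})=\tfrac12(\Delta_{ii}+\Delta_{i,i+1}).$$

As $i$ grows by one, the score $\ln\pi(c_i)-g_j(m_i)$ rises by at least $\varepsilon$ if $i<j$, and falls by at least $\varepsilon$ if $i\ge j$. Hence $w_j$ teaches $c_j$ with margin $\varepsilon$. $\square$

For general classes we use the standard pricing argument [10, 11]. The *value* of a map $T$ from concepts to witnesses is $V(T)=\prod_{c\in C}\ell(T(c)|c)$.

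**Lemma 2.** *Let $U$ be a set of $|C|$ witnesses. Suppose that $T$ is the unique consistent bijection $C\to U$ of maximum value. Then, under some prior, $T(c)$ teaches $c$ for every $c$.*

*Proof.* Draw an arc $c\to c'$ whenever $c'\ne c$ is consistent with $T(c)$, and give it the gain $a(c,c')=\ell(T(c)|c')/\ell(T(c)|c)$. Passing the witnesses along a directed cycle produces another consistent bijection. Its value is $V(T)$ times the product of the gains on the cycle, so this product is less than $1$.

Choose $\gamma>1$ such that all cycle products remain below $1$ when every gain is multiplied by $\gamma$. Let $\pi(c)$ be the largest product of these enlarged gains along a walk starting at $c$, where the empty walk has product $1$. The maximum exists because deleting a cycle increases the product. Then $\pi(c)\ge\gamma\,a(c,c')\,\pi(c')$ on every arc, which gives the required strict inequalities. Finally, normalise $\pi$. $\square$

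## 4. Ties in Witness Sampling Composition

We now determine when two assignments can have the same value for every $\mu$. In this section we replace each $\mu(x)$ by a variable $z_x$, and regard (1) as a rational function.

For $w\subsetneq c$ and $S\subseteq w$, define the linear form $\Lambda_S=z(c\setminus w)+z(S)$. These forms are non-zero and pairwise non-proportional, and $\Lambda_w=z(c)$. We use the identity

$$\ell(w|c)=\sum_{S\subseteq w}(-1)^{|S|}\frac{\Lambda_\emptyset}{\Lambda_S},\tag{3}$$

an expanded form of the classical formula for biased sampling [2]. To see it, draw until $c$ is exhausted. The probability that some element of $c\setminus w$ precedes all elements of $S$ is $\Lambda_\emptyset/\Lambda_S$, and (3) follows by inclusion–exclusion.

An ordering $(y_1,\dots,y_j)$ of $w$ determines the *chain* of sets $\{y_i,\dots,y_j\}$, for $1\le i\le j$. Its denominators in (1) are the forms $\Lambda_S$ with $S$ in this chain. Therefore

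$$\ell(w|c)=\frac{N_{c,w}\prod_{x\in w}z_x}{\prod_{\emptyset\ne S\subseteq w}\Lambda_S},\qquad N_{c,w}=\sum_{\text{orderings}}\ \prod_{\substack{\emptyset\ne S\subseteq w\\ S\text{ not in the chain}}}\Lambda_S.\tag{4}$$

The next lemma shows that this numerator records both the concept and the witness.

**Lemma 3.** *Let $w\subsetneq c$ with $|w|\ge2$. Then:*

*(a) $N_{c,w}$ is non-constant and is divisible by no $\Lambda_S$;*

*(b) every irreducible factor of $N_{c,w}$ involves all the variables $z_x$ with $x\in c$;*

*(c) for fixed $c$, different such sets $w$ give non-proportional polynomials $N_{c,w}$.*

*Proof.* Put $j=|w|$. The polynomial $N=N_{c,w}$ is non-zero and homogeneous of degree $\delta=2^j-1-j\ge1$. Comparing (3) and (4) gives

$$N\prod_{x\in w}z_x=\sum_{S\subseteq w}(-1)^{|S|}\prod_{S'\subseteq w,\ S'\ne S}\Lambda_{S'}.\tag{5}$$

Each $\Lambda_S$ divides all but exactly one term on the right. This proves (a).

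For (b), let $P$ be an irreducible factor of $N$. If $y\in c\setminus w$, the coefficient of $z_y^\delta$ in $N$ is the constant $j!$. A factor not involving $z_y$ would divide this coefficient. Hence $P$ involves every variable from $c\setminus w$.

Suppose that $P$ does not involve $z_y$ for some $y\in w$. Substitute $z_y=-z(c\setminus\{y\})$ in (5). This leaves $P$ unchanged and sends $\Lambda_w$ to zero, so only the term $S=w$ survives. Writing $A=w\setminus S'$, we see that $P$ divides the non-zero product

$$\prod_{\emptyset\ne A\subseteq w\setminus\{y\}}z(A)\ \cdot\prod_{y\in A\subseteq w}\Lambda_{w\setminus A}.$$

Thus $P$ is proportional to one of these linear forms. Those in the first product involve no variable from $c\setminus w$, and those in the second are excluded by (a). This contradiction proves (b).

For (c), let $y\in w$. The coefficient of $z_y^\delta$ counts the orderings whose chain contains every non-empty subset of $w\setminus\{y\}$. An ordering ending in $y$ is not counted, so the coefficient is less than $j!$. Hence $c\setminus w$ is exactly the set of $y$ for which $z_y^\delta$ has the largest coefficient. All coefficients are non-negative, so two proportional numerators give the same set. $\square$

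Call two distinct subsets $w,w'$ of $c$ an *exceptional pair for $c$* if both are singletons or if $\{w,w'\}=\{\emptyset,c\}$. The ratio $\ell(w|c)/\ell(w'|c)$ has the form $z_x/z_y$ in the first case, and equals $1$ in the second.

**Proposition 4.** *Let $B$ be a family of non-empty subsets of $X$. For each $c\in B$, let $w_c$ and $w'_c$ be distinct subsets of $c$. If*

$$\prod_{c\in B}\frac{\ell(w_c|c)}{\ell(w'_c|c)}\tag{6}$$

*is identically $1$, then every pair $w_c,w'_c$ is exceptional for $c$.*

*Proof.* Otherwise, choose $c$ of largest cardinality among the concepts with a non-exceptional pair. Necessarily $|c|\ge2$. Factor $\ell(w|c)$ into irreducibles, and keep only the factors that involve all variables of $c$. By (4) and Lemma 3(b), what remains is, up to a constant,

$$1\ \text{ if }w\in\{\emptyset,c\},\qquad \frac1{z(c)}\ \text{ if }|w|=1,\qquad \frac{N_{c,w}}{z(c)}\ \text{ otherwise}.$$

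By Lemma 3(a) and (c), these expressions for $w_c$ and $w_c'$ are not proportional. So some irreducible $P$ involving all variables of $c$ has non-zero exponent in $\ell(w_c|c)/\ell(w'_c|c)$.

No other ratio in (6) can cancel $P$. An exceptional ratio has only single variables as factors, whereas $P$ involves at least two. A non-exceptional ratio belongs to some $c'\ne c$ with $|c'|\le|c|$, so it omits a variable of $c$. Hence (6) is not identically $1$. $\square$

**Definition 2.** *The weights $\mu$ are generic if every product of the form (6) that is not identically $1$ takes a value other than $1$ at $\mu$.*

This condition does not mention the concept class. It excludes the zeros of finitely many non-zero homogeneous polynomials with rational coefficients. The generic distributions therefore form an open set of full measure in the probability simplex. In particular, weights that are algebraically independent over $\mathbb Q$ are generic, and generic rational weights are dense.

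## 5. Teaching Dimension Without Replacement

Proposition 4 leaves the ties caused by singleton witnesses. One extra example lets us avoid almost all of these witnesses. Let $k=LBTD^+(C)\ge1$. Call a set $w$ *admissible* if $|w|\le k+1$ and either $|w|\ne1$ or $w\in C$.

**Lemma 5.** *There is a consistent injective map from $C$ to the admissible witnesses.*

*Proof.* Otherwise, by Hall's theorem, there is a minimal subfamily $B\subseteq C$ whose members together contain fewer than $|B|$ admissible witnesses.

Suppose an inclusion-maximal member $c$ of $B$ has size at most $k+1$. Then $c$ is itself an admissible witness, and it is contained in no other member of $B$. By minimality, $B\setminus\{c\}$ supplies at least $|B|-1$ further admissible witnesses, a contradiction.

Hence every element of $Y=\bigcup B$ lies in a member of $B$ of size at least $k+2$. It therefore lies in at least $k+1$ sets of size $k+1$ that are contained in members of $B$. By double counting there are at least $|Y|$ such sets, and they are all admissible.

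By the definition of $k$, the members of $B$ also contain at least $|B|$ witnesses of size at most $k$. At most $|Y|$ of these are inadmissible. Altogether we have at least $|B|$ admissible witnesses, again a contradiction. $\square$

**Theorem 6.** *If $\mu$ is generic, then every concept class $C$ over $X$ satisfies*

$$LBTD^+(C)\le PTD^+(C,\mu)\le LBTD^+(C)+1.$$

*Proof.* Only the upper bound remains. Let $U$ be the image of the map from Lemma 5. By Lemma 2, it suffices to show that distinct consistent bijections $T,T':C\to U$ have distinct values.

Suppose their values agree, and let $B\neq\emptyset$ be the set of concepts on which they differ. Since $\mu$ is generic, $V(T)/V(T')$ is identically $1$. By Proposition 4, the pair $T(c),T'(c)$ is exceptional for every $c\in B$.

First suppose that some $c\in B$ has $T(c)=\{x\}$ and $T'(c)=\{y\}$. By admissibility, $\{x\}$ is a concept, and it differs from $c$. Its only consistent witnesses are $\{x\}$ and $\emptyset$, so $T(\{x\})=\emptyset$. As $T$ is injective, this determines $x$ and then $c$. Thus $c$ is the only concept of this kind, and $V(T)/V(T')=z_x/z_y$, a contradiction.

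Therefore $\{T(c),T'(c)\}=\{\emptyset,c\}$ for all $c\in B$. Take one such $c$, and assume by symmetry that $T(c)=c$. Since $c\in U$, we have $T'(c')=c$ for some $c'\ne c$. As $T(c')\ne c$, this $c'$ belongs to $B$. Hence $c\in\{\emptyset,c'\}$, which is impossible. $\square$

Recall that a family *shatters* $S$ if every subset of $S$ is the intersection of $S$ with some member. The VC dimension $VCD(C)$ is the largest size of a set shattered by $C$.

**Corollary 7.** *We have $LBTD^+(C)\le VCD(C)$, and hence $PTD^+(C,\mu)\le VCD(C)+1$ for generic $\mu$.*

*Proof.* By Pajor's lemma [9], every finite family $B$ shatters at least $|B|$ sets. For $B\subseteq C$, each of these sets has size at most $VCD(C)$ and lies in a member of $B$. Apply Hall's theorem and then Theorem 6. $\square$

The extra example is needed in both bounds, at every value of the dimension.

**Proposition 8.** *Let $d\ge1$, $|X|\ge d+2$ and $C=\{c\subseteq X:|X\setminus c|\le d\}$. Then $LBTD^+(C)=VCD(C)=d$, but $PTD^+(C,\mu)\ge d+1$ for every $\mu$.*

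*Proof.* The class has VC dimension $d$, and it has exactly as many concepts as there are witnesses of size at most $d$. With Corollary 7, this gives $LBTD^+(C)=d$. A teacher using at most $d$ examples must use all these witnesses, so the singletons must teach pairwise distinct concepts.

Given a prior, let $c$ maximise $\pi(c)/\mu(c)$. For $x\in c$, the witness $\{x\}$ teaches no concept other than $c$. Since $|c|\ge2$, this is a contradiction. $\square$

Theorem 6 also covers labelled examples. Take $X\times\{0,1\}$ as the ground set, and replace each concept by the graph of its indicator function. Then $LBTD^+$ becomes the saturating matching number, which equals the optimum over all priors and likelihoods for unordered sampling without replacement [12]. So for almost every distribution on $X\times\{0,1\}$, the prior alone comes within one example of that optimum, and needs at most $VCD+1$ examples. By comparison, a recently announced result shows that collusion-free teaching can require $\Omega(VCD^2)$ labelled examples [1].

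## 6. Teaching Dimension with Replacement or with a Margin

We now give two restrictions that prevent this behaviour for every $\mu$. In both cases we split the class into a few parts, on each of which the learner follows a preference order.

Say that a set *isolates* a member of a family $B$ if it is contained in that member and in no other. Let $\iota(B)$ be the smallest size of an isolating set. Part (a) below is the positive-example version of a familiar formula for recursive teaching [4].

**Lemma 9.** *For non-empty families $A,A'$ of subsets of $X$:*

*(a) $PBTD^+(A)=\max_{\emptyset\ne B\subseteq A}\iota(B)$;*

*(b) $PBTD^+(A\cup A')+1\le(PBTD^+(A)+1)+(PBTD^+(A')+1)$.*

*Proof.* (a) The witness of the least preferred member of $B$ isolates it in $B$. Conversely, repeatedly remove a concept with a smallest isolating set, and prefer the concepts that are removed later.

(b) Let $\emptyset\ne B\subseteq A\cup A'$. By (a), we must show that $\iota(B)\le PBTD^+(A)+PBTD^+(A')+1$, and we may assume that $B$ meets $A$. Choose $w$ of size at most $PBTD^+(A)$ isolating some $c$ in $B\cap A$. If no member of $B\setminus A$ contains $w$, we are done. Otherwise, choose $w'$ of size at most $PBTD^+(A')$ isolating some $c'$ among those members. The only members of $B$ containing $w\cup w'$ are $c'$ and possibly $c$. If both do, add one element of their symmetric difference. $\square$

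**Theorem 10.** *For every $\mu$, if $k=PTD^{++}(C,\mu)$ then $PBTD^+(C)\le k(k+3)/2$. For every $k\ge1$, equality is attained by $K_n$ with $n=\binom{k+2}{2}$ and any pairwise distinct weights.*

*Proof.* Fix an optimal prior and teacher, and let $C_j$ be the set of concepts whose witness has size $j$. Order $C_j$ by decreasing $\pi(c)\mu(c)^{-j}$. By (2), each $c\in C_j$ comes first among the members containing the elements of its witness. Hence $PBTD^+(C_j)\le j$ whenever $C_j$ is non-empty. Lemma 9 gives

$$PBTD^+(C)+1\le\sum_{j=0}^k(j+1)=\binom{k+2}{2}.$$

For equality, it suffices to teach $K_n$ with $k$ examples. The numbers $a_c=-\ln\mu(c)$ are distinct. Sort the concepts by increasing $a_c$, and cut the list into blocks $B_0,\dots,B_k$ with $|B_j|=j+1$. Choose $s_j$ strictly between the values in $B_{j-1}$ and those in $B_j$, and put $h(j)=s_1+\dots+s_j$. For $c\in B_j$, set $\ln\pi(c)=h(j)-ja_c$, up to normalisation.

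On a consistent witness of size $i$, a concept $c\in B_j$ has log-posterior $h(j)+(i-j)a_c$, up to a term common to all concepts. This equals $h(i)$ if $j=i$, and is smaller otherwise by the choice of the thresholds.

To teach $c\in B_i$, send the $i$ elements omitted by the other members of $B_i$. This witness is consistent with $c$, rules out the rest of its block, and gives every other block a lower posterior. $\square$

For uniform $\mu$, sampling without replacement gives $\ell(w|c)=1/\binom{|c|}{|w|}$, and the same argument yields the same upper bound on $PBTD^+$. In view of $K_n$, Theorem 6 therefore cannot hold for all $\mu$.

We turn to margins. When some elements carry much of a concept's weight, (1) is far from (2). The proof deals with these elements first.

**Theorem 11.** *Let $0<\varepsilon\le1$. For every $\mu$, if $k=PTD^+_\varepsilon(C,\mu)$ then*

$$PBTD^+(C)=O\!\left(\frac{k^4}{\varepsilon}\log\frac{2k}{\varepsilon}\right),$$

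*with an absolute implied constant.*

*Proof.* Fix a prior $\pi$ and a teacher $T$ attaining $k$. Put

$$R=\frac{(k+1)^3}{\varepsilon},\qquad \eta=\frac{\varepsilon}{k(k+1)},\qquad b=\left\lceil\frac{\ln R}{\ln(1+\eta)}\right\rceil .$$

We show that $\iota(B)\le k+(k+1)^2(b+k+1)$ for every non-empty $B\subseteq C$. The theorem then follows from Lemma 9(a).

Start with $H_0=\emptyset$. For $s=0,\dots,k$, let $x_{s+1}$ be a heaviest element outside $H_s$ that lies in some member of $B$ containing $H_s$. Put $H_{s+1}=H_s\cup\{x_{s+1}\}$. If there is no such element, then $H_s$ is itself a member of $B$ and isolates it, so we are done.

Otherwise, let $A$ be the non-empty family of members of $B$ containing $H_{k+1}$. Then $\iota(B)\le k+1+PBTD^+(A)$. By Lemma 9(b), it suffices to split $A$ into at most $(k+1)(b+k+1)$ groups, each with $PBTD^+\le k$.

First split $A$ according to the largest $s$ with $H_s\subseteq T(c)$, which lies between $0$ and $k$. Fix one part. Put $a=\mu(x_{s+1})$ and $u(c)=\mu(c)-\mu(H_s)\ge a$.

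Let $c,c'$ be concepts in this part, possibly equal, with $w=T(c)\subseteq c'$. The choice of $x_{s+1}$ gives $\mu(w\setminus H_s)\le ka$. Since $x_{s+1}\in c'\setminus w$, we also have $\mu(c'\setminus w)\ge a$. Consequently, every denominator in formula (1) for $\ell(w|c')$ is at least

$$\mu(c'\setminus w)\ge\frac{u(c')}{k+1}.\tag{7}$$

We subdivide the part in two cases.

(i) *Concepts with $u(c)<Ra$.* Group these according to the interval $[a(1+\eta)^i,a(1+\eta)^{i+1})$ containing $u(c)$. There are at most $b$ groups.

Let $c\ne c'$ lie in one group, with $w=T(c)\subseteq c'$. Passing from $c$ to $c'$ adds $u(c')-u(c)<\eta u(c)$ to each denominator. By (7) applied to $c$, this multiplies it by at most $1+\varepsilon/k$. Hence $\ell(w|c)<e^\varepsilon\ell(w|c')$, and the margin forces $\pi(c)>\pi(c')$. So $T$ is a preference-based teacher for the group, ordered by $\pi$.

(ii) *Concepts with $u(c)\ge Ra$.* Group these by $j=|T(c)|$, giving at most $k+1$ groups.

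Consider (1) for $\ell(w|c')$, where $c,c'$ lie in one group and $w=T(c)\subseteq c'$. Remove the common factor $\prod_{x\in w}\mu(x)$. Then modify every denominator by subtracting from $\mu(c')$ only the weights of the previously drawn elements that lie in $H_s$. Call the resulting sum $G(c')$. It is the same for all witnesses in the group, because each consists of $H_s$ and $j-s$ other elements.

The modification increases each denominator by at most $ka$. By (7), it multiplies each by at most $1+k(k+1)/R\le1+\varepsilon/k$. Therefore

$$G(c')\le\frac{\ell(w|c')}{\prod_{x\in w}\mu(x)}<e^\varepsilon G(c').$$

Apply this to both $c$ and $c'\neq c$. The margin forces $\pi(c)G(c)>\pi(c')G(c')$. So $T$ is a preference-based teacher for the group, ordered by $\pi G$. $\square$

By Proposition 1, already for $k=2$ any such bound must grow at least like $\varepsilon^{-1/4}$. The polynomial dependence on $1/\varepsilon$ is therefore necessary.

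## 7. Computational Complexity

The prior in Theorem 6 can be found efficiently.

**Proposition 12.** *Given the incidence matrix of $C$ and generic rational weights $\mu$, one can compute in polynomial time a prior and a teacher using at most $LBTD^+(C)+1$ examples.*

*Proof.* In a matching problem between concepts and witnesses, we may keep only $|C|$ neighbours of each concept, or all of them if it has fewer. This preserves Hall's condition. Thus we can find $k=LBTD^+(C)$ and the set $U$ of Theorem 6 in polynomial time (compare [12]).

By Corollary 7, $k\le\log_2|C|$. Each likelihood we need is therefore $0$, $1$, or a sum (3) of at most $2|C|$ fractions. Find the bijection of maximum value by the shortest augmenting path method, with products in place of sums. This only compares products of polynomially many likelihoods and their reciprocals.

Let $Q$ be the product of the denominators of the rational gains in Lemma 2. Every simple cycle has product at most $1-1/Q$, so we may take $\gamma=1+1/(Q|C|)$. The Bellman–Ford algorithm then computes $\pi$. $\square$

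Teacher and learner do not even have to agree on this prior. Suppose the learner keeps a public counter $f(c)$ for each concept, initially $1$, and uses the prior proportional to $f$. Targets arrive in any order. The teacher teaches each with a set of size at most $k$ whenever this is possible. Otherwise the round *fails*: the target $c$ is revealed by other means, and $f(c)$ increases by one. The analysis is the usual monotonicity argument for ascending auctions [3].

**Proposition 13.** *If $k\ge PTD^+(C,\mu)$, the number of failures is bounded independently of the sequence of targets. If every concept is a target infinitely often, the final prior teaches all of $C$ with at most $k$ examples.*

*Proof.* Fix a prior and a teacher $T$ using at most $k$ examples. The inequalities in Definition 1 are strict, so we may take the prior proportional to a positive integer vector $f^*$.

Initially $f\le f^*$ coordinatewise. If $f\le f^*$ and $f(c)=f^*(c)$, then $T(c)$ teaches $c$ under $f$, so $f(c)$ does not increase. Hence $f\le f^*$ throughout, and there are at most $\sum_c(f^*(c)-1)$ failures. After the last failure the prior is constant and every target is taught. $\square$

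## 8. Discussion

Checking that the likelihoods are factual gives almost no protection against collusion under WSC without replacement. For almost every distribution on the ground elements, the prior alone reproduces the efficiency of an arbitrary codebook, up to one example. The criterion of [5] thus depends heavily on the prior being factual too, and Proposition 13 shows that a prior with this effect can arise from an accurate record of past failures. We do not claim that typical priors behave this way. Under the uniform prior, for instance, a non-empty witness simply favours the lightest consistent concept.

The two sampling modes also change roles. With designed likelihoods, multisets are at least as powerful as sets [5]. With our likelihoods, the class $K_n$ can be taught with two examples using sets, but needs $\Omega(\sqrt n)$ using multisets. Theorems 10 and 11 offer two safeguards that need no judgement about the prior: sample with replacement, or require a fixed margin. Both permit changes of mind, and both keep the teaching dimension polynomially related to a collusion-free one.

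We leave open the best exponents in Theorem 11, and whether a bound like that of Theorem 6 holds for specific weights such as $\mu(x)=2^{-x}$.
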